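# Half a Repetition: Identifying Continuous Evidence Strength in Rotary Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediated-effect attribution scores a model component by integrating along a path of increasing evidence strength. In practice, strength is the number of times an assertion is repeated, so the path is known only at the integers. We ask whether a transformer determines its own response to a non-integer number of repetitions. We require that integer strengths agree with real prompts, that one more copy adds one to the strength, and that marginal evidence saturates. We prove that such an extension exists for all transformers with given rotary frequencies if and only if the frequencies satisfy an explicit arithmetic condition, and that it is then unique. Standard frequencies satisfy the condition because π is hard to approximate by algebraic numbers. Periodic frequencies violate it. We further show that *continuous evidence strength is identifiable, although generically no prompt can produce or approximate the corresponding cache*. Finally, we give a model in which a head's discrete mediated effect score has the wrong sign at every anchor.

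## 1 Introduction

A language model that knows an answer can abandon it when its prompt repeatedly asserts another. Hu et al. (2026a) attribute this *contextual override* to individual components through an integral over a continuous evidence strength λ. They regard λ as inaccessible and non-identifiable, and replace it with the repetition count N in the prompt $y\|x^N\|z$. The integral is therefore left without a specified path. This raises a basic question: *What does a transformer compute after half a repetition?*

The obvious answers are arbitrary. One can truncate the last copy, interpolate activations, or rescale attention weights, and these choices give different paths. A consistent answer must also respect the recursion of the model: after $1/2$ a copy, reading one real copy should give $3/2$ copies in every layer.

We treat the question as one of fractional iteration for the map that appends $x$ to the key–value cache. A single saturation requirement selects the path, much as log-convexity selects the Gamma function among extensions of the factorial. Our contributions are:

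- **Existence and Uniqueness.** We characterize the rotary frequencies for which every transformer, of any depth, has a fractional repetition path (Theorem 3.3).
- **Identifiability without Accessibility.** For standard frequencies and smooth models, integer responses determine the path to all orders in $1/\lambda$ (Theorem 3.5). For generic keys, a prompt realizes $x^\lambda$ only when $x^\lambda$ is already a word (Theorem 3.6).
- **Consequences for Attribution.** The path covers all $\lambda\ge0$ under weak attention and can have poles under sharp attention (Proposition 4.1). Sampling it at the integers can reverse the sign of a mediated effect (Theorem 4.2).

## 2 Related Work

**Inference under Repetition.** Yona et al. (2025) analyze a repeated token, and Hu et al. (2026a,b) prove that rotary transformers converge under a repeated phrase. Xiang (2026) bounds the influence of a fixed prompt after $t$ tokens by $O(\log^{L-1}t/t)$ at depth $L$. Blumer et al. (2026) study long generation by representing the cache as a measure and using its triangular dependence across layers, which we also use. Jerad et al. (2026) separate periodic from standard frequencies in expressivity. These works concern integer numbers of tokens.

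**Continuous Inputs and Path Attribution.** The closest construction is that of Marro et al. (2025), who give tokens real durations that act as positive attention weights. Theorem 3.6 shows that such weights generically cannot produce a repetition path. The cumulative mediated effect is a form of conductance (Dhamdhere et al., 2019), which builds on integrated gradients (Sundararajan et al., 2017). In those methods the analyst chooses the path.

**Fractional Sums and Small Divisors.** Selecting a solution of a difference equation by its behavior at infinity is classical (Bohr and Mollerup, 1922; Nörlund, 1924; Szekeres, 1958). Our requirements follow the spirit of the fractional sums of Müller and Schleicher (2011). Here the sums are nested through nonlinear maps and carry a typically dense set of frequencies. Dividing Fourier coefficients by small divisors is a standard technique, and the obstruction in Theorem 3.6 is modeled on the one for bounded remainder intervals (Kesten, 1966).

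## 3 Fractional Repetition of External Evidence

We first define the path and determine when it exists. We then ask whether it can be identified from prompts and whether it can be realized by them. All proofs are in Appendix A.

### 3.1 Problem Setup and Notation

Consider a depth-$L$ decoder with full causal softmax attention and rotary position embeddings (RoPE). Heads have dimension $2r$, and $R(t)$ rotates the $\nu$-th plane by $t\omega_\nu$, where $\omega\in\mathbb R^r$. The prompt consists of a query $y$, copies of a template $x$ of length $T$, and a nonempty suffix $z$.

At the last position, $O_c$ is the output of component $c$, and $g$ is the wrong-answer logit minus the correct-answer logit. Hu et al. (2026a) define the cumulative mediated effect and its discrete score with anchor $N_m$:

$$I_c(\lambda_0,\lambda_1)=\int_{\lambda_0}^{\lambda_1}\langle\nabla_{O_c}g,\dot O_c\rangle\,d\lambda,\qquad I_c^D=\langle\nabla_{O_c}g(N_m),\,O_c(N^*)-O_c(0)\rangle. \tag{1}$$

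**Assumption 3.1** (Regularity). The query, key and value maps $\mathsf q,\mathsf k,\mathsf v$, which include normalization and logit scaling, are $C^2$ everywhere. So are the position-wise maps giving the next residual, the component outputs and $g$.

RMSNorm with a positive stabilizer, GELU and SwiGLU are real-analytic, so they qualify.

**Caches.** After $n$ tokens, a head sees the past through the function

$$C(q)=\sum_{t=0}^{n-1}e^{\langle R(n-t)q,\,k_t\rangle}\,(1,v_t).$$

Put $(U_tC)(q)=C(R(t)q)$ and $\kappa(E)(q)=e^{\langle q,\mathsf k(E)\rangle}(1,\mathsf v(E))$. On reading a token with residual $E$, the head computes

$$(Z,B)=(C+\kappa(E))(\mathsf q(E)),\qquad \text{output}=B/Z,\qquad C\leftarrow U_1(C+\kappa(E)). \tag{2}$$

We allow a cache to be any real power series in $q$ that converges everywhere. Limits of caches are taken locally uniformly on $\mathbb C^{2r}$. Rule (2) makes sense whenever $Z\ne0$.

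Let $\mathsf A_w$ be the resulting action of a word $w$ on the caches of all heads, and put $V_\lambda=U_{T\lambda}$. In layer $\ell$,

$$(\mathsf A_xC)_\ell=V_1C_\ell+f_\ell,\qquad f_\ell=\sum_{j=1}^TU_{T+1-j}\,\kappa(E_{\ell,j}). \tag{3}$$

Here $E_{\ell,j}$ is the residual of $x_j$ entering layer $\ell$. It depends only on the caches of lower layers.

### 3.2 Existence and Uniqueness of the Continuous Path

Let $C^0$ be the cache of $y$, or more generally any cache to which $\mathsf A_x$ can be applied indefinitely.

**Definition 3.2** (Repetition Path). *A repetition path is a continuous family of caches $C(\lambda)$, defined for all large real λ, with three properties.*

- *(R1) Agreement: $C(N)=\mathsf A_x^NC^0$ at integers.*
- *(R2) Consistency: $C(\lambda+1)=\mathsf A_xC(\lambda)$.*
- *(R3) Marginal saturation: $C(\lambda+s)-V_sC(\lambda)$ converges as $\lambda\to\infty$, uniformly for $s\in[0,1]$.*

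The difference in (R3) is what the model writes between strengths λ and $\lambda+s$, viewed from the current position. For $s=1$ and integer λ, its convergence is the saturation proved by Hu et al. (2026a). Without (R3), one could add $V_\lambda P(\lambda)$ to the last layer for any continuous 1-periodic $P$ that vanishes at the integers.

By (3), $\mathsf A_x$ is injective and can be inverted one layer at a time. We extend a path to smaller λ by applying this inverse whenever no normalizer vanishes. Reading $z$ from $C(\lambda)$ then defines $O_c(\lambda)$ and $g(\lambda)$ on a set $\Omega\subseteq[0,\infty)$.

For $m\in\mathbb Z^r$, write $|m|=\sum_\nu|m_\nu|$ and

$$\theta_m=T\sum_\nu m_\nu\omega_\nu,\qquad \sigma_m=\left|\frac{\sin(\theta_m/2)}{\theta_m/2}\right|,$$

with $\sigma_m=1$ when $\theta_m=0$.

**Theorem 3.3** (Existence and Uniqueness). *Fix ω and $T$. A repetition path exists for every model with frequencies ω, every query and every template of length $T$ if and only if*

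$$\sigma_m>0\ \text{ for all }m,\qquad |m|\,\sigma_m^{1/|m|}\to\infty\ \text{ as }|m|\to\infty. \tag{4}$$

*Under (4), the path is unique. The set Ω is open in $[0,\infty)$ and contains every integer $N\geq 0$ and a half-line. Every $O_c$ is $C^1$ on Ω and converges as $\lambda\to\infty$.*

The integral in (1) thus has a definite value on every compact interval in Ω. Condition (4) does not depend on depth.

In the first layer $f=f_0$ is constant, and the path is explicit for all λ:

$$C(\lambda)=V_\lambda C^0+\frac{V_\lambda-1}{V_1-1}\,f. \tag{5}$$

The quotient acts on a mode of frequency θ by the factor $(e^{i\theta\lambda}-1)/(e^{i\theta}-1)$, read as λ when $\theta=0$.

**Corollary 3.4** (Standard Frequencies). *Condition (4) fails if some $\omega_\nu$ is a nonzero rational multiple of π. It holds for every $T$ if the frequencies are algebraic, as are the standard ones $\omega_\nu=b^{-(\nu-1)/r}$ with rational base $b$. In the algebraic case, write $x^\lambda$ for the map $C^0\mapsto C(\lambda)$ and compose in reading order. Then, for integers $n\ge1$ and wherever both sides are defined,*

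$$x^\lambda x^\mu=x^{\lambda+\mu},\qquad (x^n)^\lambda=x^{n\lambda},\qquad (ww')^\lambda w=w\,(w'w)^\lambda.$$

The last identity says that the path does not depend on where the loop is considered to begin.

### 3.3 Identification from Integer Repetition Counts

Definition 3.2 refers to model internals. The path is nevertheless constrained by input–output behavior alone.

**Theorem 3.5** (Identification). *Let $F$ and $\tilde F$ be scalar outputs along two repetition paths. The models, queries, templates and suffixes may all differ.*

1. *Suppose both models have $C^\infty$ maps and algebraic frequencies. For any $p>0$, if $F(N)-\tilde F(N)=O(N^{-p})$ along the integers, then $F(\lambda)-\tilde F(\lambda)=O(\lambda^{-p})$ along the reals.*
2. *Suppose both models have real-analytic maps and $\omega=0$. If $F(N)=\tilde F(N)$ for all large integers, then $F=\tilde F$ on every half-line in $\Omega\cap\tilde\Omega$.*

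Part 2 has a consequence for ordinary prompts. Among such models with $\Omega=[0,\infty)$, the responses $g(N)$ at large $N$ determine the clean response $g(0)$, without knowledge of the weights. This holds even though the query's influence vanishes in the limit.

### 3.4 Realizability by Prompts

Call $\sum_t a_te^{\langle q,k_t\rangle}(1,v_t)$ a *weighted cache*. The sum is finite, and the keys, values and real weights $a_t$ are arbitrary. Soft prompts, rescaled positions, per-token logit biases and token durations all give weighted caches with positive weights.

**Theorem 3.6** (Inaccessibility). *Let the frequencies be algebraic, with $\omega_1/\omega_2$ irrational, and let $C^0$ be the cache of $y$. Write $x=w^n$, where $w$ is not a power of a shorter word. Suppose that in some first-layer head the tokens of $x$ have keys that are nonzero in each of planes 1 and 2, with distinct tokens having distinct key lengths in plane 1. Let $\lambda\ge0$.*

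1. *If $n\lambda$ is an integer, $C(\lambda)$ is the cache of the prompt $y\|w^{n\lambda}$.*
2. *Otherwise, this head's cache (5) is neither a weighted cache nor a pointwise limit of positively weighted caches.*

## 4 Consequences for Mediated-Effect Attribution

### 4.1 Reaching the Clean Prompt

The integral $I_c(0,N^*)$ needs the whole interval $[0,N^*]$. Its availability depends on how sharp attention is.

**Proposition 4.1** (Weak and Sharp Attention). *Assume (4).*

1. *Fix a model and $y,x,z$, and multiply all query maps by ε. For all small $\varepsilon>0$, we have $\Omega=[0,\infty)$.*
2. *If $\omega\ne0$, some one-layer model has a head output that is unbounded on $\Omega\cap[0,1/2]$.*

### 4.2 Sign Reversal under Integer Sampling

One might try to improve $I_c^D$ by using every repetition count, through the left and right Riemann sums

$$S_e=\sum_{N=0}^{N^*-1}\langle\nabla_{O_c}g(N+e),\,O_c(N+1)-O_c(N)\rangle,\qquad e\in\{0,1\}.$$

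**Theorem 4.2** (Sign Reversal). *Take standard frequencies and any $T$ with $\sin T<0$, such as $T=4,5,6$. There are a one-layer RMSNorm–SwiGLU model, words $y,x,z$ and a head $c$ such that $\Omega=[0,\infty)$ and, for all large $N^*$:*

1. *Override occurs: $g(0)<0<g(N^*)$.*
2. *$I_c^D>0$ at every anchor, and $S_0,S_1>0$.*
3. *$I_c(0,N^*)<0$.*

The Riemann sums fail through aliasing. One copy advances the fastest rotary plane by $T$ radians, which at integer counts looks like a backward rotation. The example violates the stability assumption under which Hu et al. (2026a) derive $I_c^D$, so it is consistent with their result. It shows that agreement among all these discrete estimates does not certify the sign of $I_c$.

## 5 Conclusion

A rotary transformer with standard frequencies determines its own continuous scale of repetition. The scale is unique, obeys the laws of exponents, and generically passes through caches that no prompt can approximate. It supplies the path that the cumulative mediated effect requires, and the resulting attribution can differ in sign from its discrete estimates.

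## Limitations

Our results assume exact arithmetic, full attention and $C^2$ maps, and we report no experiments. In trained models, the pole-free half-line may begin at a large λ. The scale compares powers and rotations of one template, and does not calibrate semantically different evidence. Theorem 3.6 concerns caches and does not prevent a prompt from matching one output value. We leave open whether the exact identification in Theorem 3.5(2) extends to nonzero frequencies.

## A Proofs

### A.1 Detailed Notation

Write $\langle m\rangle=1+|m|$. The constants $K$ and $A$ may change from line to line.

Let $\zeta_\nu$ be the complex coordinate of $q$ in plane ν. For $\alpha=(\alpha',\alpha'')\in\mathbb N^{2r}$, put $\zeta^\alpha=\prod_\nu\zeta_\nu^{\alpha'_\nu}\bar\zeta_\nu^{\alpha''_\nu}$ and $[\alpha]=\alpha'-\alpha''$. A cache is a series $\sum_\alpha C_\alpha\zeta^\alpha$ for which all the norms

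$$\|C\|_\rho=\sum_\alpha|C_\alpha|\rho^{|\alpha|}$$

are finite. By Cauchy's estimates, these norms define its topology. The map $V_\lambda$ multiplies $C_\alpha$ by $e^{i\theta_{[\alpha]}\lambda}$, so it preserves each norm.

If a key $k$ has complex coordinates ξ, the α-coefficient of $e^{\langle q,k\rangle}$ is $\bar\xi^{\alpha'}\xi^{\alpha''}/(2^{|\alpha|}\alpha!)$. Hence, on a compact set of residuals,

$$\|\kappa_\alpha\|_{C^2}\le Kd_\alpha,\qquad d_\alpha:=A^{|\alpha|}/\alpha!. \tag{6}$$

Put $m!=\prod_\nu|m_\nu|!$. Since $(|m|/er)^{|m|}\le m!\le|m|^{|m|}$, condition (4) is equivalent to

$$\sup_m\frac{\rho^{|m|}}{m!\,\sigma_m}<\infty\quad\text{for every }\rho>0. \tag{7}$$

With $\alpha^*=\min(\alpha',\alpha'')$ taken coordinatewise, we have $\alpha!\ge[\alpha]!\,(\alpha^*!)^2$ and $|\alpha|=|[\alpha]|+2|\alpha^*|$. Thus (7) implies

$$\sum_\alpha\frac{\rho^{|\alpha|}}{\alpha!\,\sigma_{[\alpha]}}<\infty\ \text{ for every }\rho,\qquad \log(1/\sigma_m)\le K\langle m\rangle^2. \tag{8}$$

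### A.2 Proof of Theorem 3.3

**Proof roadmap.** We prove necessity, then uniqueness, then existence. For existence, we solve (3) for the derivative of the cache. This lets us handle arbitrarily slow frequencies without a convergence rate, and oscillations inherited from lower layers cost only logarithms of small divisors.

#### A.2.1 Necessity

Fix ρ. Take a one-layer model in which the last template token has key $\xi=(2\rho,\dots,2\rho)$ and the others have key 0. We consider only the first coordinate of the cache. For $m\ne0$, let α consist of the positive and negative parts of $m$. Then $|f_\alpha|=\rho^{|m|}/m!$.

Let $D_s$ be the limit in (R3). It is continuous in $s$, so $|D_{s,\alpha}|\le K$ uniformly in $s$ and α. By (R2) and telescoping,

$$f=D_1=\sum_{j=0}^{n-1}V_{j/n}D_{1/n}.$$

With $\theta=\theta_m$, this gives $f_\alpha(e^{i\theta/n}-1)=(e^{i\theta}-1)D_{1/n,\alpha}$. If $\theta\ne0$, choose $n=\lceil|\theta|\rceil$, so that $|e^{i\theta/n}-1|\ge2|\theta|/(\pi n)$. Then

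$$\rho^{|m|}/m!\le K\langle m\rangle\sigma_m.$$

This is also true when $\theta=0$. Since ρ is arbitrary, (7) follows.

#### A.2.2 Uniqueness

Assume (4) from now on.

**Lemma A.1.** *Given $f(\lambda)$ on a half-line, the equation $C(\lambda+1)=V_1C(\lambda)+f(\lambda)$ has at most one continuous solution that satisfies (R3) and takes a prescribed value at one integer.*

*Proof.* A coefficient of the difference of two solutions has the form $e^{i\theta\lambda}P(\lambda)$, where $\theta=\theta_{[\alpha]}$ and $P$ is continuous, 1-periodic and zero at the integers. By (R3), $e^{i\theta\lambda}(P(\lambda+s)-P(\lambda))$ converges.

If $\theta\ne0$, then $e^{i\theta}\ne1$ by (4), and convergence along the integers forces $P(s)=0$. If $\theta=0$, then $P(\lambda+s)-P(\lambda)$ is periodic and convergent, hence constant in λ. The constant is zero because $P$ is bounded. In both cases $P=0$. ∎

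Uniqueness follows by induction on layers, using (3). The lemma also verifies (5). Its multiplier is at most $|\lambda|/\sigma_{[\alpha]}$ in modulus, so (6) and (8) make it a continuous family of caches. It solves the equation, and its increments in (R3) do not depend on λ.

#### A.2.3 A Summation Lemma

Work on $[M,\infty)$, where $M\ge3$ is an integer. For $C^1$ functions, put

$$[u]_J=\sup_{\lambda\ge M}\frac{|u(\lambda)|+\lambda|u'(\lambda)|}{\log^J\lambda},\qquad\text{so that}\qquad [u\tilde u]_{J+J'}\le[u]_J[\tilde u]_{J'}.$$

Call $b$ *modulated* if it has a representation $b=\sum_me^{i\theta_m\lambda}u_m(\lambda)$ for which

$$|b|_{J,p}:=\sum_m\langle m\rangle^p[u_m]_J<\infty$$

for one $J$ and all $p$. Call $F$ *tame* if it converges at infinity and $\lambda F'$ is modulated.

If $F$ is tame and Ψ is $C^2$ near the closure of its range, then $\Psi(F)$ is tame. Indeed, $|\lambda F'|\le K\log^J\lambda$ gives $[D\Psi(F)]_J\le K\|\Psi\|_{C^2}$, and therefore

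$$|\lambda\,\Psi(F)'|_{2J,p}\le K_p\|\Psi\|_{C^2}. \tag{9}$$

**Lemma A.2.** *Let $\eta=\theta_n$ with $n\in\mathbb Z^r$, and let $[u]_J\le1$. The equation*

$$\beta(\lambda+1)-\beta(\lambda)=e^{i\eta\lambda}u(\lambda)/\lambda$$

*has a solution of the form $\beta=\tilde u$ or $\beta=e^{i\eta\lambda}\tilde u$ such that $\beta'\to0$ and*

$$[\tilde u]_{J+1}+\sup|\beta'|\le K\langle n\rangle^{2J+3},$$

*where $K$ is independent of $n$ and $u$.*

*Proof.* Put $h=u/\lambda$. Then $|h|\le\log^J\lambda/\lambda$ and $|h'|\le\log^J\lambda/\lambda^2$. Define

$$S(\lambda)=\sum_{k\ge0}e^{i\eta k}h(\lambda+k),\qquad S_*(\lambda)=\sum_{k\ge0}e^{i\eta k}h'(\lambda+k).$$

The second series converges absolutely and uniformly, with $|S_*|\le K\log^J\lambda/\lambda$. If $\delta=|\sin(\eta/2)|>0$, summation by parts shows that the first converges uniformly, with

$$|S(\lambda)|\le\delta^{-1}\int_\lambda^\infty|h'|\le\frac{K\log^J\lambda}{\delta\lambda}. \tag{10}$$

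*Case $|\eta|\le\pi$.* Define $\beta=\tilde u$ by $\beta(M)=0$ and

$$\beta'=-e^{i\eta\lambda}(i\eta S+S_*),$$

omitting the first term if $\eta=0$. Since $|\eta|\le\pi\delta$, we have $|\beta'|\le K\log^J\lambda/\lambda$ uniformly in η. Integration gives the stated bound. The function $\beta(\lambda+1)-\beta(\lambda)-e^{i\eta\lambda}h$ has zero derivative and tends to zero, so it vanishes.

*Case $|\eta|>\pi$.* Here $\delta\ge\sigma_n>0$. Take $\tilde u=-S$ and $\beta=e^{i\eta\lambda}\tilde u$, which solves the equation. Bound the terms of $S$ with $\lambda+k<1/\delta$ absolutely, and bound the remaining tail by (10). By (8),

$$\sup|S|\le K\log^{J+1}(2+1/\delta)\le K\langle n\rangle^{2J+2}.$$

Together with $S'=S_*$, $S\to0$ and $|\eta|\le K\langle n\rangle$, this gives the claims. ∎

#### A.2.4 Existence

We use induction on $\ell$. Suppose the caches below layer $\ell$ have been constructed, and that reading any fixed word from them gives tame residuals entering layer $\ell$, on some half-line. This holds for $\ell=0$, where the residuals are constant.

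Fix a head in layer $\ell$, with $f(\lambda)$ as in (3). By (6) and (9), $f$ converges to a cache $f_\infty$, and for some $J$,

$$|f_\alpha|\le Kd_\alpha,\qquad \lambda f_\alpha'=\sum_me^{i\theta_m\lambda}u_{\alpha,m},\qquad|\lambda f'_\alpha|_{J,p}\le K_pd_\alpha.$$

**Step 1. The differentiated equation.** Fix α and put $\theta=\theta_{[\alpha]}$. Apply Lemma A.2, after scaling, to $u_{\alpha,m}$ with $n=m-[\alpha]$. Call the solution $\beta_m$, and set

$$b_\alpha=e^{i\theta(\lambda-1)}\sum_m\beta_m.$$

Then $b_\alpha(\lambda+1)-e^{i\theta}b_\alpha(\lambda)=f'_\alpha(\lambda)$. Each term of $b_\alpha$ has frequency θ or $\theta_m$, and $\langle n\rangle\le\langle m\rangle\langle\alpha\rangle$. Hence

$$|b_\alpha|_{J+1,p}+\sup|b_\alpha'-i\theta b_\alpha|\le K_p\langle\alpha\rangle^{p+2J+3}d_\alpha. \tag{11}$$

By dominated convergence, $b_\alpha'-i\theta b_\alpha\to0$.

**Step 2. Agreement and consistency.** Let $c_\alpha$ be this head's α-coefficient in $\mathsf A_x^MC^0$. Define

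$$C_\alpha(\lambda)=e^{i\theta(\lambda-M)}c_\alpha+\int_M^\lambda\big(b_\alpha(t)+\gamma_\alpha e^{i\theta t}\big)\,dt,$$

choosing $\gamma_\alpha$ so that the integral over $[M,M+1]$ equals $f_\alpha(M)$. Since $|\int_M^{M+1}e^{i\theta t}dt|=\sigma_{[\alpha]}$,

$$|\gamma_\alpha|\le K\langle\alpha\rangle^{2J+3}d_\alpha/\sigma_{[\alpha]}. \tag{12}$$

The function $C_\alpha(\lambda+1)-e^{i\theta}C_\alpha(\lambda)-f_\alpha(\lambda)$ has zero derivative and vanishes at $M$. This proves (R2) for the head, and (R1) follows. By (8), (11) and (12),

$$\sum_\alpha\rho^{|\alpha|}\,|C_\alpha'|_{J+1,p}<\infty\quad\text{for all }\rho,p. \tag{13}$$

In particular, $C(\lambda)$ is $C^1$ in every norm, and $\|C'\|_\rho=O(\log^{J+1}\lambda)$.

**Step 3. Marginal saturation.** Put $W_\alpha=C_\alpha'-i\theta C_\alpha$. Then $W_\alpha'=b_\alpha'-i\theta b_\alpha$, and

$$C_\alpha(\lambda+s)-e^{i\theta s}C_\alpha(\lambda)=\int_0^se^{i\theta(s-t)}W_\alpha(\lambda+t)\,dt. \tag{14}$$

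Taking $s=1$ gives

$$\Big|W_\alpha(\lambda)\int_0^1e^{i\theta t}dt-f_\alpha(\lambda)\Big|\le\sup_{[\lambda,\lambda+1]}|W_\alpha'|.$$

So $W_\alpha$ converges and obeys a bound of the form (12). By (8) and dominated convergence, $W$ converges in every norm. Now (14) gives (R3). The complex conjugate of $C$ satisfies the same conditions, so $C$ is real by Lemma A.1.

**Step 4. The next layer.** At integers,

$$C(N)=V_{N-M}C(M)+\sum_{n=M}^{N-1}V_{N-1-n}f(n).$$

Since the $V_n$ are isometries, $C(N)/N$ tends to

$$\bar f=\lim_{N\to\infty}\frac1N\sum_{n<N}V_nf_\infty.$$

This limit exists coefficientwise, and hence in every norm by dominated convergence. The bound on $C'$ extends the convergence to $C(\lambda)/\lambda$ for real λ. The keys in $f_\infty$ are bounded, so the first coordinate of $\bar f(q)$ is at least $Te^{-K|q|}$.

Now read a fixed word. For any one of its tokens, (2) gives $(Z,B)=C(\lambda)(Q)+H$. Here $Q(\lambda)$ is the rotated query and $H(\lambda)$ is the contribution of the word itself, and both are tame. The function $F=(Z,B)/\lambda$ converges to $\bar f(Q(\infty))$, and

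$$\lambda F'=C'(\lambda)(Q)+\frac{D_qC(\lambda)(Q)}{\lambda}\,\lambda Q'+\frac1\lambda\,\lambda H'-F.$$

The first term is modulated by (13), because $[\zeta^\alpha(Q)]_{J'}\le A^{|\alpha|+1}$ for some $J'$. In every norm, $C/\lambda$ is bounded and has derivative $O(\log^{J+1}\lambda/\lambda)$. Therefore $F$, $D_qC(\lambda)(Q)/\lambda$ and $1/\lambda$ have finite $[\,\cdot\,]_{J'}$ for large $J'$, and the other three terms are modulated too.

Thus $F$ is tame, and its first coordinate has a positive limit. After increasing $M$, the head output $B/Z$ is defined and tame. So is the next residual, which completes the induction.

Finally, the layerwise inverse of $\mathsf A_x$ and the reading of $z$ are defined by nonvanishing conditions, which are open. Both preserve $C^1$ dependence on λ. At the integers, the cache comes from a prompt and all normalizers are positive. This proves the claims about Ω. ∎

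### A.3 Proof of Corollary 3.4

If $\omega_\nu\in\pi\mathbb Q\setminus\{0\}$, some $\theta_m$ is a nonzero multiple of $2\pi$, and $\sigma_m=0$.

For algebraic frequencies we use Baker (1975, Theorem 3.1), applied to $\log(-1)$. It states that if $\beta_0,\beta_1$ are algebraic of degree at most $d$ and height at most $H\ge2$, then $\beta_0+\beta_1\pi$ is zero or has modulus greater than $H^{-K(d)}$.

The numbers $\theta_m$ lie in one number field and have heights polynomial in $|m|$. The nearest multiple of $2\pi$ is $2\pi j$ with $j=O(|m|)$. Since π is transcendental, we obtain, for some τ,

$$|e^{i\theta_m}-1|\ge K^{-1}\langle m\rangle^{-\tau}\quad\text{whenever }\theta_m\ne0. \tag{15}$$

This implies (4).

For the identities, consider the families $\mu\mapsto C(\lambda+\mu)$, $\lambda\mapsto C(n\lambda)$ and, when $x=ww'$, $\lambda\mapsto\mathsf A_wC(\lambda)$. They satisfy (R1) and (R2) for the templates $x$, $x^n$ and $w'w$, with initial caches $C(\lambda)$, $C^0$ and $\mathsf A_wC^0$.

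The first inherits (R3) directly, and the second inherits it by telescoping. The third equals $U_{|w|}C(\lambda)$ plus a convergent term, so it also satisfies (R3). Uniqueness gives the identities on a half-line, and injectivity extends them downward. ∎

### A.4 Proof of Theorem 3.5

**Part 1.** A *term of order $k$* is a function $\psi(\lambda)P(\lambda)$ with

$$\psi=\lambda^{-k}\log^j\lambda,\qquad P=\sum_mP_me^{i\theta_m\lambda},$$

where $k,j\ge0$ are integers and $P_m$ decays faster than every power of $|m|$ in every norm. Call a function *expandable* if, for every $p$, it is a constant plus finitely many terms of order at least 1, plus a continuous $O(\lambda^{-p})$ remainder. By Taylor's theorem, smooth maps preserve this property. So does evaluating an expandable cache at an expandable query.

**Step 1. Expanding the path.** We show by induction on layers that the residuals and outputs are expandable. It suffices to show that $C/\lambda$ is expandable whenever $f$ is.

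Write $\mathcal DC=C(\lambda+1)-V_1C(\lambda)$. This operator multiplies $e^{i\theta_m\lambda}\zeta^\alpha$ by $e^{i\theta_m}-e^{i\theta_{[\alpha]}}$. Given $P$, let $P^0$ collect its modes with $\theta_m=\theta_{[\alpha]}$, so that $P^0(\lambda+s)=V_sP^0(\lambda)$. By (15), $P=P^0+\mathcal DP^1$, where $P^1$ also has rapidly decaying coefficients.

Let Ψ be a primitive of ψ, and let Δ be the forward difference. Then

$$\mathcal D\big(\psi P^1+\Psi V_{-1}P^0\big)=\psi P+(\Delta\psi)\,P^1(\lambda+1)+(\Delta\Psi-\psi)\,P^0.$$

The last two summands expand into terms of order at least $k+1$. Applying this identity finitely many times solves $\mathcal DC=f$ up to a continuous error $e(\lambda)=O(\lambda^{-p-1})$, for any $p\ge1$. Remove the error by adding

$$-\sum_{n\ge0}V_{-n-1}e(\lambda+n)=O(\lambda^{-p}).$$

Then add $V_\lambda\gamma$, with the cache γ chosen to give the correct value at one integer.

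Each summand of this solution satisfies (R3):

- The constant $f_\infty$ contributes $\lambda\bar f$ plus a constant, with $V_s\bar f=\bar f$.
- For $k\ge1$, we have $\psi P^1\to0$. The increment of $\Psi V_{-1}P^0$ is $(\Psi(\lambda+s)-\Psi(\lambda))V_{s-1}P^0$, which tends to zero.
- The error correction tends to zero, and $V_\lambda\gamma$ has zero increment.

By Lemma A.1, the solution is $C$. It equals $\lambda\bar f$ plus terms of order at least 0, plus $O(\lambda^{-p})$. So $C/\lambda$ is expandable.

**Step 2. Sampling.** The difference $F-\tilde F$ is expandable over the combined algebraic frequencies of the two paths. Group its terms by ψ. Suppose some term has $P\ne0$ and $\lambda^p\psi\to\infty$, and take the one with the largest ψ. The hypothesis forces $P(N)\to0$ along the integers.

Distinct algebraic frequencies are distinct modulo $2\pi$. So the total coefficient of each frequency θ in $P$ is

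$$\lim_{N\to\infty}\frac1N\sum_{n<N}P(n)e^{-i\theta n}=0.$$

This contradicts $P\ne0$. Hence $F-\tilde F=O(\lambda^{-p})$.

**Part 2.** Here $V_\lambda$ is the identity. Suppose inductively that the residuals entering a layer extend holomorphically to $\operatorname{Re}\lambda\ge M$, with derivatives $O(|\lambda|^{-3/2})$. They then lie within $O(|\lambda|^{-1/2})$ of their limits. After increasing $M$, analyticity of the maps gives the same properties for $f$.

Starting from the true value at $M$, define $C$ by

$$C'(\lambda)=f_\infty-\sum_{k\ge0}f'(\lambda+k)=f_\infty+O(|\lambda|^{-1/2}).$$

The function $C(\lambda+1)-C(\lambda)-f(\lambda)$ has zero derivative and tends to zero, so it vanishes. Since $C'$ converges, (R3) holds. By Lemma A.1, $C$ extends the path.

Moreover, $C/\lambda\to f_\infty$ and $(C/\lambda)'=O(|\lambda|^{-3/2})$. The limiting normalizer is positive, so the hypothesis passes to the next layer.

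Thus $F-\tilde F$ is bounded and holomorphic on a right half-plane. A nonzero function of this kind cannot vanish at all large integers, by the Blaschke condition and the divergence of $\sum1/N$. So $F=\tilde F$ for large λ. The downward extension composes analytic maps, so the outputs are real-analytic on their domains. The identity theorem finishes the proof. ∎

### A.5 Proof of Theorem 3.6

Part 1 is the second identity of Corollary 3.4.

For part 2, suppose either representation exists. Then the first coordinate of (5) equals $\int e^{\langle q,k\rangle}d\mu(k)$ for a finite signed measure μ with all exponential moments. For a limit of positively weighted caches, this holds because convergent exponential moments give tightness and uniform integrability.

Such transforms determine their measures, and $V_\lambda$ acts on measures as the pushforward by $R(-T\lambda)$. Let $\mu^0$ be the measure of $C^0$, and let $k_j$ be the key of $x_j$. The measure of $f$ is $\mu_x=\sum_{j=1}^T\delta_{R(j-T-1)k_j}$. By (5),

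$$(V_1-1)(\mu-V_\lambda\mu^0)=V_\lambda\mu_x-\mu_x.$$

Fix $j$. The countable set $\mathcal O_j=\{R(j-1+lT)k_j:l\in\mathbb Z\}$ is invariant under $R(T)$, so the left side gives it mass zero. Hence $V_\lambda\mu_x(\mathcal O_j)=\mu_x(\mathcal O_j)\ge1$. For some $j'$ and $l$, therefore,

$$R(j'-T-1-T\lambda)\,k_{j'}=R(j-1+lT)\,k_j.$$

Comparing lengths in plane 1 gives $x_{j'}=x_j$. Since $\omega_1/\omega_2$ is irrational, $R(t)k_j=k_j$ only for $t=0$. So $j'-j-T\lambda\in T\mathbb Z$.

This holds for every $j$. Thus $T\lambda$ is an integer, and $x$ is invariant under the cyclic shift by $T\lambda$. It follows that $|w|$ divides $T\lambda=n|w|\lambda$, so $n\lambda$ is an integer. ∎

### A.6 Proof of Proposition 4.1

**Part 1.** Run Section A.2.4 in the variable $\lambda+3$, with $M=3$ and initial value $C^0$. The half-line was shortened only to keep $Z/(\lambda+3)$ bounded below. Given such a lower bound, all size and modulation bounds for a layer depend only on those for the previous layer, the norms of $C^0$, and the $C^2$ norms of the maps on compact sets.

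Suppose the bounds on the residuals entering layer $\ell$ are uniform for $0\le\varepsilon\le\varepsilon_\ell$. Step 2 and the integer formula in Step 4 give $\|C(\lambda)\|_\rho\le K_\rho(\lambda+3)$, uniformly in ε. By uniqueness, the first coordinate of $C(\lambda)(0)$ is $|y|+T\lambda$. Queries have size $O(\varepsilon)$, so the $j$-th token of $x$ or $z$ has normalizer

$$Z=|y|+T\lambda+j+O(\varepsilon(\lambda+3)).$$

For ε below some $\varepsilon_{\ell+1}>0$, this is at least $(\lambda+3)/4$. The induction therefore proceeds through all $L$ layers without shortening the half-line.

**Part 2.** Say $\omega_1\ne0$. Let $y$ and $z$ be single tokens with key 0. Give $y$ scalar value 1 and all other tokens value 0. Give the last template token key ρ in plane 1, and the other template tokens key 0. Template tokens have query 0, and $z$ has query $e^{i\phi}$ in plane 1.

The head output is then $1/Z(\lambda,\phi)$, with $Z(0,\phi)=2$. Let

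$$b_k=\frac1{2\pi}\int_0^{2\pi}e^{\rho\cos\phi}\cos k\phi\,d\phi.$$

By (5), the Fourier coefficients of $Z(1/2,\cdot)$ satisfy

$$\hat Z(0)=\frac{T+3+b_0}{2},\qquad|\hat Z(1)|=\frac{b_1}{2|\cos(T\omega_1/4)|}.$$

By (4), $0<|\cos(T\omega_1/4)|<1$. As $\rho\to\infty$, we have $b_0\to\infty$ and $b_1/b_0\to1$. So $|\hat Z(1)|>\hat Z(0)$ for large ρ, which is impossible for a nonnegative function.

Choose φ with $Z(1/2,\phi)<0$. Then $Z(\cdot,\phi)$ has a first zero in $(0,1/2)$, and $1/Z$ is unbounded to its left. ∎

### A.7 Proof of Theorem 4.2

**Step 1. The model.** Let $y$ have length $n$ and begin with a marker token that occurs nowhere else. Let $z$ be one token. All non-marker tokens have key and value 0.

Use two heads in the plane with $\omega_1=1$, both with query $\zeta_1=1$. The marker has value 1, with key $i$ in head 1 and key 1 in head 2. By (5), $C(\lambda)=V_\lambda C^0+T\lambda\,(1,0)$. All normalizers are positive, so $\Omega=[0,\infty)$. With $t=n+T\lambda$, the head outputs are

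$$a_j=\frac{p_j(t)}{t+p_j(t)},\qquad p_1=e^{\sin t},\quad p_2=e^{\cos t}.$$

Let the residual entering the feed-forward block be $(1,a_1,a_2,0,\dots,0)$. Since $\mathrm{SiLU}(s)-\mathrm{SiLU}(-s)=s$, RMSNorm followed by two SwiGLU neurons can write

$$h=\frac{a_1a_2}{\chi+a_1^2+a_2^2}$$

into a fresh coordinate. The constant $\chi>1$ accounts for the stabilizer. Choose the unembedding so that $g=h_0/2-h$, where $h_0>0$ is the value of $h$ at $\lambda=0$. Then $g(0)<0<g(\infty)$.

**Step 2. The discrete score.** Let $c$ be head 1. The gradient along its output direction is

$$G=-\frac{a_2(\chi+a_2^2-a_1^2)}{(\chi+a_1^2+a_2^2)^2}=-\frac{p_2(t)}{\chi t}+O(t^{-2}).$$

It is negative everywhere. Since $a_1$ is positive and tends to zero, the displacement $a_1|_{\lambda=N^*}-a_1|_{\lambda=0}$ is negative for large $N^*$. So $I_c^D>0$ at every anchor.

**Step 3. The integral.** Define

$$\Xi(s)=\frac1{2\pi}\int_0^{2\pi}p_2(t)\,p_1(t+s)\,dt=\sum_{k\ge0}\frac{(1+\sin s)^k}{2^k(k!)^2}.$$

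The series follows because $\cos t+\sin(t+s)$ is a sinusoid of squared amplitude $2+2\sin s$. It shows that $\Xi'(0)>0$ and that $\Xi(T)<\Xi(0)<\Xi(-T)$.

We have $da_1/dt=p_1'/t+O(t^{-2})$. The periodic function $p_2p_1'$ has mean $\Xi'(0)$, so integration by parts gives

$$I_c(0,\infty)=-\int_n^\infty\Big(\frac{p_2p_1'}{\chi t^2}+O(t^{-3})\Big)dt=-\frac{\Xi'(0)}{\chi n}+O(n^{-2}).$$

**Step 4. The Riemann sums.** With $t=n+TN$, the $N$-th term of $S_e$ is

$$-\frac{p_2(t+eT)\,\big(p_1(t+T)-p_1(t)\big)}{\chi t^2}+O(t^{-3}).$$

Since $T/2\pi$ is irrational, averages of a continuous $2\pi$-periodic function along steps of $T$ converge to its mean, uniformly in the starting point. Sum over blocks of a large fixed length, on which $t^{-2}$ is asymptotically constant. For $N^*=\infty$ and $n\to\infty$, this gives

$$S_0=\frac{\Xi(0)-\Xi(T)+o(1)}{\chi Tn},\qquad S_1=\frac{\Xi(-T)-\Xi(0)+o(1)}{\chi Tn}.$$

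Fix $n$ large enough that the integral is negative and both sums are positive. All three converge absolutely, so the same signs hold for all large finite $N^*$. ∎
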